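# Learning to Defer with General Models: How Much Human Review Is Enough?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the AI-human pipeline of Lykouris and Weng, an AI classifies each job on arrival. A congested pool of reviewers later corrects some of its decisions and thereby trains it. Existing guarantees concern finitely many types or linear models, where any positive review ratio $\rho$ yields sublinear regret. We ask how much loss a given amount of review can remove when the model class is arbitrary.

We determine the asymptotic minimax loss per job exactly, for every class and every $\rho$. The formula rests on a notion of shattering that combines those of Vapnik–Chervonenkis and Littlestone, and the two classical notions together do not determine it. It reveals a universal threshold: once humans can review half of the jobs, adversarial arrivals cause no more minimax loss than i.i.d. arrivals. We also characterize the classes that admit sublinear regret at every review ratio. For noiseless binary labels, the critical review ratio is always $0$, $1/2$ or $1$. At ratio $1/2+\kappa$ with $0\le\kappa\le1/8$, the worst-case regret over classes of VC dimension $d$ is $\tilde\Theta(\min\{\sqrt{dT},d/\kappa\})$.

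## 1 Introduction

Content moderation platforms decide immediately whether a post stays up, and employ reviewers to overturn some of these decisions afterwards. Lykouris and Weng [LW25] model this as a queueing system with three decisions: classification, admission and scheduling. When expected losses are linear in known features, their algorithm learns the model and has sublinear regret.

Many natural models cannot be learned in this way. Suppose that the probability of a violation is only known to increase with a risk score. An adversarial sequence of posts can then make every classifier wrong half of the time, even if all past labels are available. Such an AI is nevertheless useful, because a few labels later tell it *which* of its past decisions were wrong. It cannot undo them, but it can send reviewers to exactly those posts.

The value of human capacity thus depends on two kinds of knowledge: what the AI can know when a job arrives, and what it can know in hindsight. This leads to our question.

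> *For an arbitrary model class, how much loss does a given amount of human review remove?*

### 1.1 Modeling and methodological contributions

We keep the decisions, objective and benchmark of [LW25], with bounded costs and a constant review ratio $\rho$. We replace the linear model by an arbitrary class $\mathcal H$.

**The exact trade-off.** The minimax loss is $(\Psi(\rho)+o(1))T$, where $\Psi$ is the value of an explicit problem about a single job (Theorem 1). The curve $\Psi$ is convex. At $\rho=0$ it is governed by Littlestone-type shattering, and for all $\rho\ge1/2$ by VC-type shattering (Corollary 1). In between, it depends on how the two occur jointly (Example 2). Whenever the two types give different losses, admission control with first-come-first-serve (FCFS) review is suboptimal by $\Omega(T)$.

**Sublinear regret.** Regret is sublinear at every review ratio if and only if two conditions hold (Theorem 2). Informally, the *sign* of the mean cost must be learnable online, while the loss of the correct classification need only be learnable from i.i.d. data.

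**Critical review ratios.** For noiseless binary labels, the critical ratio is $0$ if the Littlestone dimension is finite, $1/2$ if only the VC dimension is finite, and $1$ otherwise. We give an explicit algorithm for the middle case. Its regret at and just above $1/2$ is optimal up to logarithms (Theorems 3 and 4).

**Technique.** The main difficulty is that a job must be classified before the AI knows what hindsight will reveal about it. Lemma 3 shows that sparse audits suffice to forecast, on arrival, a small set containing the AI's own future belief about the job.

### 1.2 Related work

**Learning to defer under congestion.** The closest work is [LW25], which obtains $\tilde O(T^{2/3})$ regret for finitely many types and for linear models. Saketos et al. [SRP+26] obtain near-optimal regret against the optimal queue-aware policy, with finitely many confidence levels, a fixed classifier and no control over service order. Both concern models that can be learned online, where the effect of hindsight studied here does not arise. We do not improve their rates on those models.

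**Selective sampling and abstention.** In label-efficient prediction [CLS05] and online learning with abstention [SZB10, ZC16], the learner decides on arrival whether to involve a human. It cannot return to an old mistake.

**Combinatorial dimensions.** Online learnability is characterized by the Littlestone dimension [Lit88] and its scale-sensitive version [RST15]. Statistical learnability is characterized by their static counterparts [ABCH97]. When contexts are announced in advance, VC classes can be learned by halving [BKM97, KK05], and the same three families as in Theorem 3 give a trichotomy of mistake bounds [HMS23]. See [LS26, HS26] for recent relaxations of the online protocol. Our learner has no advance information and may make $\Omega(T)$ initial mistakes. The question is how many survive review.

**Borrowed tools.** We use minimax duality, as is customary in online learning [RST15]. We also use the pinning lemma [Mon08, RT12], the energy-increment argument from regularity lemmas [Tao06], the Margulis–Russo identity, and the encoding of Littlestone's algorithm by the positions of its mistakes [BPS09].

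## 2 Model

A job has an observed context $x$ in a set $\mathcal X$ and a hidden cost $C\in[-1,1]$. Accepting it loses $C^+=\max(C,0)$, and rejecting it loses $C^-=\max(-C,0)$. The *profile* of a cost distribution is $(\mathbb EC^+,\mathbb EC^-)$, a point of
$$\Delta=\{u=(u^+,u^-)\in\mathbb R_{\ge0}^2:\ u^++u^-\le1\}.$$
A profile $u$ has mean cost $c(u)=u^+-u^-$ and idiosyncrasy loss $\ell(u)=\min(u^+,u^-)$.

The platform knows the horizon $T$, the review ratio $\rho\in(0,1)$, and a nonempty class $\mathcal H$ of maps $\mathcal X\to\Delta$. An *instance* consists of some $h\in\mathcal H$, cost distributions $F_x$ with profiles $h(x)$, and finitely supported arrival distributions $\lambda_1,\dots,\lambda_T$. Point masses are allowed, so every context sequence is covered.

In period $t$, job $t$ arrives with $x_t\sim\lambda_t$ and $C_t\sim F_{x_t}$, independently across periods. The platform sees $x_t$ and makes three decisions, possibly at random.

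- *Classification.* It accepts the job ($Y_t=+$) or rejects it ($Y_t=-$). Only a human can change this decision.
- *Admission.* It may add the job to the review queue.
- *Scheduling.* It may select one waiting job, possibly job $t$. The review succeeds if $S_t=1$, where the $S_t$ are Bernoulli$(\rho)$ and independent of everything else. A success reveals the cost, corrects the decision and removes the job.

A policy is *FCFS* if it always schedules the oldest waiting job.

### 2.1 Objective

Let $R_t$ indicate that job $t$ is reviewed by the end of period $T$. The loss is $\mathcal L(T)=\sum_t(1-R_t)C_t^{Y_t}$. Write $L_t=h(x_t)$. The cost $C_t$ has no effect on the run until job $t$ is reviewed, so
$$\mathbb E\,\mathcal L(T)=\sum_t\mathbb E\big[(1-R_t)L_t^{Y_t}\big].\tag{1}$$
The minimax loss $V(T,\rho)$ is the infimum over policies of the supremum of (1) over instances. A waiting job costs the same as a non-admitted one, so our policies admit every job.

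### 2.2 Benchmark

In this setting, the fluid benchmark of [LW25] is
$$\mathcal L^\star(T)=\sum_t\min\Big\{\mathbb E\big[(1-a(x_t))\,\ell(L_t)\big]:\ a:\mathcal X\to[0,1],\ \mathbb E\,a(x_t)\le\rho\Big\}.$$
The regret on an instance is $(\mathbb E\mathcal L(T)-\mathcal L^\star(T))^+$.

**Notation.** Distances in $\Delta$ use the sup norm, so $\Delta$ has diameter $1$ and $\ell$ is $1$-Lipschitz. Sets are compared in Hausdorff distance, and pairs coordinatewise. Entropy and mutual information are $\mathsf H$ and $\mathsf I$, in nats. We write $\overline{\mathbb E}X_t=\frac1T\sum_t\mathbb EX_t$, and $\lesssim$ hides universal constants.

## 3 Trading Off Loss and Human Capacity

A *cell* is a nonempty closed subset of $\Delta$. It represents the profiles that a job may still have in hindsight. A list $(x_1,B_1),\dots,(x_n,B_n)$ of contexts and cells is *$\delta$-free* if for every $z\in B_1\times\dots\times B_n$, some $h\in\mathcal H$ satisfies $\|h(x_i)-z_i\|\le\delta$ for all $i$. Sublists of $\delta$-free lists are $\delta$-free. A *tree* of depth $n$ assigns a context $x(\cdot)$ to every binary string of length less than $n$.

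**Definition 1.** A pair of cells $(B_0,B_1)$ is *$(n,\delta)$-shattered* if some tree of depth $n$ makes the list $(x(\sigma_{<i}),B_{\sigma_i})_{i\le n}$ $\delta$-free for every $\sigma\in\{0,1\}^n$. It is *shattered* if this holds for all $n$ and all $\delta>0$.

The branch $\sigma_i$ is unpredictable on arrival, although later contexts may reveal it. The point inside $B_{\sigma_i}$ stays hidden even then.

The classical notions are special cases. A cell $B$ is *statically shattered* if $(B,B)$ is shattered. Two profiles $u,v$ are *sequentially shattered* if $(\{u\},\{v\})$ is shattered. Shattering is symmetric and passes to subcells. By following a constant path in the tree, we obtain:

> (S) If $(B_0,B_1)$ is shattered, then each $B_i$ is statically shattered, and any two points of $B_0\cup B_1$ are sequentially shattered.

Fix any value $u_\circ=h(x)$ taken by the class. Repeating $x$ shows that $\{u_\circ\}$ is statically shattered.

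Let $\mathcal S$ be the union of $\operatorname{conv}B_0\times\operatorname{conv}B_1$ over all shattered pairs. For a finitely supported distribution $\nu$ on $\Delta$ and $\rho\in[0,1]$, define
$$\psi(\nu,\rho)=\max_{p\in[0,1]}\Big\{\min_{y\in\{+,-\}}\mathbb E_{M\sim\nu}\big[\min(M^y,p)\big]-p\rho\Big\},$$
$$\Psi(\rho)=\sup\big\{\psi(\nu,\rho):\ \nu\text{ is supported on }\{u,v\}\text{ for some }(u,v)\in\mathcal S\big\}.$$
Here $M$ is the belief about a job in hindsight and $p$ is the price of a review. The classification $y$ is chosen before $M$ is seen, and the review decision afterwards.

**Theorem 1.** *For every class $\mathcal H$ and every $\rho\in(0,1)$, we have $V(T,\rho)\ge\Psi(\rho)T$ for all $T$, and*
$$\lim_{T\to\infty}V(T,\rho)/T=\Psi(\rho).$$

Let $\ell_{\rm stat}$ be the supremum of $\ell$ over convex hulls of statically shattered cells. Let $\ell_{\rm seq}$ be its supremum over segments with sequentially shattered endpoints.

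**Corollary 1.**

*(a) $\Psi$ is convex, $\Psi(0)=\ell_{\rm seq}$, and $\Psi(\rho)=(1-\rho)\ell_{\rm stat}$ for all $\rho\ge1/2$.*

*(b) For $\rho\ge1/2$, restricting to i.i.d. arrivals does not change $\lim V(T,\rho)/T$.*

*(c) Every FCFS policy has worst-case loss per job at least $(1-\rho)\ell_{\rm seq}$, which is at least $\Psi(\rho)+\min(\rho,1-\rho)(\ell_{\rm seq}-\ell_{\rm stat})$.*

**Example 1 (monotone risk scores).** Let $\mathcal X=[0,1]$ and $C=\pm1$. Suppose that $\Pr(C=1\mid x)$ is nondecreasing, with values in $[0,\eta]\cup[1-\eta,1]$ for some $\eta<1/2$. Then
$$\Psi(\rho)=\max\big\{\tfrac12-(1-\eta)\rho,\ \eta(1-\rho)\big\},$$
which has a kink at $\rho=1/2$. FCFS policies lose at least $(1-\rho)/2$ per job.

**Example 2.** There are two classes with the same statically shattered cells and the same sequentially shattered profiles, but with different values of $\Psi(1/9)$.

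Both examples are verified in Appendix A.3.

### 3.1 Auditing, forecasting and flagging

The proof of Theorem 1 uses four lemmas. The first provides the lower bounds and is proved in Section 3.2.

**Lemma 1.** *Fix a policy.*

*(a) If $\nu$ is supported on a pair in $\mathcal S$, the worst-case loss is at least $\psi(\nu,\rho)T$. For an FCFS policy it is at least $(1-\rho)\ell(\mathbb E_\nu M)T$.*

*(b) If $B$ is statically shattered and $u\in\operatorname{conv}B$, the worst-case loss under i.i.d. arrivals is at least $(1-\rho)\ell(u)T$.*

A *prior* is a finitely supported distribution over instances with costs in $\{-1,0,1\}$. The second lemma lets us design a separate policy for each prior (proof in Appendix A.1).

**Lemma 2.** *Let $b$ be either $0$ or $\mathcal L^\star(T)$. Suppose that for every prior, some policy has $\mathbb E[\mathcal L(T)-b]\le r$. Then a single policy has $\mathbb E\mathcal L(T)-b\le r$ on every instance.*

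Fix a prior and $\varepsilon\in(0,1/2)$. Our policies make each period an *audit* independently with probability $\varepsilon$. An audit schedules the job that just arrived. Let $\xi_t$ indicate a successful audit, so the $\xi_t$ are i.i.d. with mean $q=\varepsilon\rho$. Beliefs use audit data only. Set
$$\mathcal F_t=\sigma(x_s,\xi_s,\xi_sC_s:\ s\le t),\qquad \mathcal F_t^-=\sigma(\mathcal F_{t-1},x_t).$$
When time is cut into blocks of length $w$, the *hindsight belief* about job $t$ is
$$M_t=\mathbb E[L_t\mid\mathcal F_{w\lceil t/w\rceil}].$$

A finite nonempty family $\mathcal B$ of cells is *admissible* if any two of its members, equal or not, are within $\varepsilon$ of a shattered pair. Write $U(\mathcal B)=\bigcup_{B\in\mathcal B}\operatorname{conv}B$. Any two points of $U(\mathcal B)$ are then within $\varepsilon$ of a pair in $\mathcal S$. The next lemma is our main technical step and is proved in Section 3.3.

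**Lemma 3.** *There is an integer $W$, depending only on $\mathcal H,\varepsilon,\rho$, with the following property. For every multiple $T$ of $W$ and every prior, there is a divisor $w\ge\varepsilon^{-2}$ of $W$ such that:*

*(a) some $\mathcal F_t^-$-measurable admissible families $\mathcal B_t$ satisfy $\overline{\mathbb E}\operatorname{dist}(M_t,U(\mathcal B_t))\le8\varepsilon$;*

*(b) some random statically shattered cells $B_t^*$ satisfy $\overline{\mathbb E}[\operatorname{dist}(L_t,B_t^*)+\operatorname{dist}(M_t,\operatorname{conv}B_t^*)]\le13\varepsilon$.*

The last lemma turns a forecast into decisions (proof in Appendix A.2).

**Lemma 4.** *Let $M$ take finitely many values in $\Delta$, and let $\mathcal B$ be admissible. There are a random classification $Y$ independent of $M$, and a flag $A\in\{0,1\}$ that is a randomized function of $(Y,M)$, such that $\mathbb EA\le\rho$ and*
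$$\mathbb E[(1-A)M^Y]\le\Psi(\rho)+\varepsilon+\mathbb E\operatorname{dist}(M,U(\mathcal B)).$$

*Proof of Theorem 1.* The lower bound is Lemma 1(a). For the upper bound, ignoring the last periods costs at most $W$, so assume that $W$ divides $T$. Fix a prior.

When job $t$ arrives, apply Lemma 4 to $\mathcal B_t$ and the conditional law of $M_t$ given $\mathcal F_t^-$. Draw $Y_t$ immediately and $A_t$ at the end of the block, using fresh coins. In non-audit periods, schedule the oldest unreviewed flagged job.

The pair $(Y_t,A_t)$ depends only on these coins and on $\mathcal F_{w\lceil t/w\rceil}$. Hence unflagged jobs contribute at most
$$\sum_t\mathbb E[(1-A_t)L_t^{Y_t}]=\sum_t\mathbb E[(1-A_t)M_t^{Y_t}]\le(\Psi(\rho)+9\varepsilon)T.$$

Let $S_t'$ indicate that $t$ is a non-audit period with $S_t=1$. These variables are i.i.d. with mean $(1-\varepsilon)\rho$. Considering the last period in which no flagged job waits, the number of flagged jobs left at the end is at most
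$$w+\max_{s\le T+1}\sum_{t=s}^T(A_t-S_t').$$
Since $\mathbb E[A_t\mid\mathcal F_t^-]\le\rho$,
$$A_t-S_t'\le\varepsilon+\big(A_t-\mathbb E[A_t\mid\mathcal F_t^-]\big)+\big(\mathbb ES_t'-S_t'\big).$$
The flag $A_t$ is determined by its coins and $\mathcal F_{t+w}^-$. So the first bracket is a martingale difference along each residue class modulo $w$. Doob's inequality, applied to these $w$ sequences and to the second bracket, bounds the expected leftover by $\varepsilon T+O(\sqrt{WT})$.

Lemma 2 now gives $V(T,\rho)\le(\Psi(\rho)+10\varepsilon)T+O(\sqrt{WT})$. Let $T\to\infty$ and then $\varepsilon\to0$. ∎

For the corollary we use the following fact, obtained by moving in direction $(1,1)$ to the boundary of a polygon.

**Fact 1.** *A convex combination of finitely many points of the plane is dominated coordinatewise by a convex combination of two of them.*

*Proof of Corollary 1.* The function $\Psi$ is a supremum of affine functions, so it is convex. Since $\psi(\nu,0)=\ell(\mathbb E_\nu M)$, Fact 1 and (S) give $\Psi(0)=\ell_{\rm seq}$.

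By (S), both points of a pair in $\mathcal S$ have $\ell\le\ell_{\rm stat}$. Bounding the minimum over $y$ by the average gives
$$\min_y\mathbb E\min(M^y,p)\le\tfrac12\big(p+\min(p,\ell_{\rm stat})\big).$$
For $\rho\ge1/2$, the right side minus $p\rho$ is largest at $p=\ell_{\rm stat}$, where it equals $(1-\rho)\ell_{\rm stat}$. Point masses at $u$, with $p=\ell(u)$, give the reverse inequality. This proves (a).

Part (b) follows from Theorem 1 and Lemma 1(b). Part (c) follows from Lemma 1(a), part (a), and the convexity bound $\Psi(\rho)\le(1-2\rho)\ell_{\rm seq}+\rho\ell_{\rm stat}$ for $\rho\le1/2$. ∎

### 3.2 Constructing hard instances (Lemma 1)

*Proof of Lemma 1.* (a) Let $\nu$ be supported on $u_0\in\operatorname{conv}B_0$ and $u_1\in\operatorname{conv}B_1$, where $(B_0,B_1)$ is shattered. Let $\mu_i$ be a finitely supported distribution on $B_i$ with mean $u_i$. Draw i.i.d. pairs $(\sigma_t,Z_t)$ such that $M_t:=u_{\sigma_t}$ has law $\nu$ and $Z_t\sim\mu_{\sigma_t}$.

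Take a tree witnessing $(T,\delta)$-shattering. Present the contexts $x_t=x(\sigma_{<t})$, choose $h$ with $\|h(x_t)-Z_t\|\le\delta$ for all $t$, and use costs in $\{-1,0,1\}$. This defines a random instance.

Giving $C_t$ the exact profile $Z_t$ instead changes the law of the run by at most $2\delta T$ in total variation. As $\delta$ is arbitrary, we analyze this ideal process. There the pairs $(\sigma_t,C_t)$ are i.i.d., and $Y_t$ is independent of $\sigma_t$. Arguing as for (1), for every $p\in[0,1]$,
$$\mathbb E[(1-R_t)C_t^{Y_t}]=\mathbb E[(1-R_t)M_t^{Y_t}]\ge\min_y\mathbb E\min(M_t^y,p)-p\,\mathbb ER_t.$$
Summing and using $\sum_t\mathbb ER_t\le\rho T$ proves the first claim.

Under FCFS, $R_t$ is determined by the admissions up to period $t$ and by $S_1,\dots,S_T$. Thus $(R_t,Y_t)$ is independent of $\sigma_t$, and job $t$ loses at least $(1-\mathbb ER_t)\ell(\mathbb E_\nu M)$.

(b) Let $\mu$ be a finitely supported distribution on $B$ with mean $u$. Take a $\delta$-free list $(x^1,B),\dots,(x^n,B)$, draw $Z^1,\dots,Z^n$ i.i.d. from $\mu$, and choose $h$ within $\delta$ of this pattern. Let each arrival be $x^i$ for a uniform index $i$, with cost in $\{-1,0,1\}$.

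Up to total variation $T^2/n+2\delta T$, the costs are i.i.d. with profile $u$ and independent of the contexts. In that process job $t$ loses at least $(1-\mathbb ER_t)\ell(u)$. Let $n\to\infty$ and $\delta\to0$. ∎

### 3.3 Forecasting the hindsight belief (Lemma 3)

We first find a time scale at which beliefs have settled. We then construct the forecasts using two pieces of side information, and show that each can be removed. A compactness statement fixes the parameters.

**Lemma 5.** *There are $D\ge1$ and $\delta\in(0,\varepsilon]$ such that every $(D,\delta)$-shattered pair is within $\varepsilon$ of a shattered pair.*

*Proof.* Otherwise, for each $n$ some $(n,1/n)$-shattered pair is farther than $\varepsilon$ from all shattered pairs. The space of cells is compact, so a subsequence converges. A pair within $\gamma$ of an $(n,1/n)$-shattered pair is $(n',1/n+\gamma)$-shattered for all $n'\le n$. The limit is therefore shattered, a contradiction. ∎

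Let $\mathcal Z\subset\Delta$ be a $\delta$-net with $K\ge2$ points, and let $Z_t$ be the net point nearest to $L_t$. Put $\gamma=\varepsilon(\varepsilon/K)^m$, and choose integers $m\ge2$, $k$ and $w_0\ge\varepsilon^{-2}$, in this order, so that
$$4^KD\ln(m+1)\le\varepsilon^2m,\qquad k\gamma\ge m\ln K,\qquad km\ln K\le\varepsilon^2\sqrt{w_0q(1-q)}.\tag{2}$$
Set $J=\lceil\varepsilon^{-2}\rceil$ and $W=w_0m^J$. Given a block length $w$, cut time also into *windows* of $m$ blocks. Let $M_t'=\mathbb E[L_t\mid\mathcal F_{mw\lceil t/(mw)\rceil}]$ be the belief at the end of the window.

**Lemma 6.** *For some $w=w_0m^j$ with $0\le j<J$, we have $\overline{\mathbb E}\|M_t-M_t'\|\le\varepsilon$.*

*Proof.* The beliefs about job $t$ for block lengths $w_0,w_0m,\dots,w_0m^J$ form a martingale in $\Delta$. Its expected squared Euclidean increments sum to at most $1$. Average over $t$, take the smallest of the $J$ terms, and apply Cauchy–Schwarz. ∎

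Fix this $w$ and one window, and let $\mathcal F$ denote $\mathcal F_t$ at the end of the window. A *transversal* $\tau=(t_1<\dots<t_m)$ contains one job from each of its blocks. The next lemma is a form of the pinning lemma [Mon08, RT12].

**Lemma 7.** *There is a deterministic set $\Gamma$ of at most $km$ jobs in the window with the following property. Let $G=(Z_t)_{t\in\Gamma}$ and*
$$B_t=\{z\in\mathcal Z:\ \Pr(Z_t=z\mid\mathcal F,G)\ge\varepsilon/K\}.$$
*For an independent uniform transversal, the list $(x_{t_i},B_{t_i})_{i\le m}$ is $\delta$-free with probability at least $1-\varepsilon$.*

*Proof.* Let $\Phi(\Gamma)=\frac1w\sum_t\mathsf H(Z_t\mid\mathcal F,Z_\Gamma)$, summing over the window. Then $0\le\Phi\le m\ln K$. Starting from the empty set, add a transversal to $\Gamma$ whenever this lowers $\Phi$ by more than $\gamma$. By (2), the process stops within $k$ steps.

Let $\tau,\tau'$ be independent uniform transversals. The index $t_i$ is independent of $t_1,\dots,t_{i-1}$. The chain rule and the fact that conditioning reduces entropy therefore give
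$$\mathbb E_\tau\mathsf H(Z_\tau\mid\mathcal F,G)\ge\mathbb E_{\tau,\tau'}\sum_i\mathsf H(Z_{t_i}\mid\mathcal F,G,Z_{\tau'})=\mathbb E_{\tau'}\Phi(\Gamma\cup\tau')\ge\Phi(\Gamma)-\gamma.$$
Also $\Phi(\Gamma)=\mathbb E_\tau\sum_i\mathsf H(Z_{t_i}\mid\mathcal F,G)$. So the KL divergence of the conditional law of $Z_\tau$ from the product of its marginals has expectation at most $\gamma$.

The contexts are $\mathcal F$-measurable. If the list is not $\delta$-free, some $z\in\prod_iB_{t_i}$ therefore has conditional probability zero. Its probability under the product law is at least $(\varepsilon/K)^m$, so the divergence is at least $-\ln(1-(\varepsilon/K)^m)\ge(\varepsilon/K)^m$. Markov's inequality completes the proof. ∎

Each $B_t$ is nonempty, and $\Pr(Z_t\notin B_t\mid\mathcal F,G)\le\varepsilon$. Let $M_t''=\mathbb E[L_t\mid\mathcal F,G]$. Jensen's inequality gives
$$\operatorname{dist}(M_t'',\operatorname{conv}B_t)\le\mathbb E[\operatorname{dist}(L_t,B_t)\mid\mathcal F,G]\le2\varepsilon.\tag{3}$$
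The platform does not observe $G$, but the audits make it nearly redundant.

**Lemma 8.** *The average of $\mathbb E\|M_t'-M_t''\|$ over the window is at most $2\varepsilon$.*

*Proof.* Let $n=mw$. Let $\mathcal E$ be generated by all contexts up to the end of the window and all audit data before the window. For a subset $X$ of the window, put $f(X)=\mathsf I(G;C_X\mid\mathcal E)\in[0,km\ln K]$. Let $\Xi$ be the set of successfully audited jobs in the window. It is independent of $\mathcal E$, $G$ and the costs. Define
$$\iota_t=\mathbb E\big[f(\Xi\cup\{t\})-f(\Xi\setminus\{t\})\big]=\mathbb E_\Xi\,\mathsf I(G;C_t\mid\mathcal E,C_{\Xi\setminus\{t\}}).$$
Independence of the audits gives $\operatorname{Cov}(f(\Xi),\xi_t)=q(1-q)\iota_t$. By Cauchy–Schwarz and (2),
$$\frac1n\sum_t\iota_t=\frac{\operatorname{Cov}(f(\Xi),|\Xi|)}{nq(1-q)}\le\frac{km\ln K}{\sqrt{nq(1-q)}}\le\varepsilon^2.$$

Given the instance and the contexts, $G$ is fixed, $C_t$ is independent of the other costs, and $\Pr(C_t=\pm1)=L_t^\pm$. So when $t\notin\Xi$, the coordinates of $M_t'$ and $M_t''$ are the conditional probabilities of $C_t=\pm1$, without and with $G$. Pinsker's inequality yields $\mathbb E[\|M_t'-M_t''\|\mid t\notin\Xi]\le\sqrt{\iota_t}$. Finally, $\Pr(t\in\Xi)=q\le\varepsilon$. ∎

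Carrying out this construction in every window, Lemmas 6 and 8 and (3) give
$$\overline{\mathbb E}\operatorname{dist}(M_t,\operatorname{conv}B_t)\le5\varepsilon.\tag{4}$$
The cells $B_t$ depend on the future. The next lemma forecasts them from a short piece of advice.

**Lemma 9.** *Fix a transversal. There are a random variable $\Theta$ with $\mathsf H(\Theta)\le\varepsilon^2m$ and families $\mathcal B^i(\theta)$, $i\le m$, with the following properties.*

*(a) For every $\theta$, the family $\mathcal B^i(\theta)$ is admissible, belongs to a fixed finite collection, and is determined by $\theta$ and $x_{t_1},\dots,x_{t_i}$.*

*(b) If $(x_{t_i},B_{t_i})_{i\le m}$ is $\delta$-free, then $B_{t_i}\in\mathcal B^i(\Theta)$ for all but $\varepsilon m$ indices $i$.*

*Proof.* Call a pair $(B,B')$ of nonempty subsets of $\mathcal Z$ *bad* if it is not $(D,\delta)$-shattered. There are at most $4^K$ bad pairs. Fix one.

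The *rank* of a $\delta$-free list $\Lambda$ is the largest depth of a tree such that $\Lambda$, followed by any path labeled with $B,B'$ as in Definition 1, is $\delta$-free. Other lists have rank $-1$. All ranks are below $D$. For a $\delta$-free $\Lambda$ and any context $x$, appending one of $(x,B)$ and $(x,B')$ lowers the rank. Otherwise two trees could be joined under the root $x$ to form a deeper one. We *veto* a cell that lowers the rank, using a fixed tie-breaking rule. If $\Lambda$ is not $\delta$-free, we veto $B$.

Start with the empty list and process $x_{t_1},\dots,x_{t_m}$. Step $i$ is an *error* if the vetoed cell equals $B_{t_i}$, and in that case we append $(x_{t_i},B_{t_i})$. If the list of the transversal is $\delta$-free, then so is $\Lambda$ at all times. There are then fewer than $D$ errors.

Let $\Theta$ record the error positions for all bad pairs, or no positions if the list of the transversal is not $\delta$-free. It takes at most $(m+1)^{4^KD}$ values, so $\mathsf H(\Theta)\le\varepsilon^2m$ by (2). For any record $\theta$ we can replay the vetoes from the contexts alone, appending the vetoed cell at each recorded position.

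Let $\mathcal B^i(\theta)$ consist of the nonempty subsets of $\mathcal Z$ that no bad pair vetoes at step $i$ of the replay. If there are none, let it be $\{\{u_\circ\}\}$. Every bad pair loses a member, so the family is admissible by Lemma 5. Part (b) holds because there are at most $4^KD\le\varepsilon m$ errors in total. ∎

*Proof of Lemma 3.* Fix a transversal. The belief $M_{t_i}$ is known at the end of its block, so it is $\mathcal F_{t_{i+1}}^-$-measurable. The conditional entropies of $\Theta$ therefore telescope:
$$\sum_iI_i\le\mathsf H(\Theta)\le\varepsilon^2m,\qquad\text{where } I_i=\mathsf I(\Theta;M_{t_i}\mid\mathcal F_{t_i}^-).$$

Define $\mathcal B_t$ to minimize $\mathbb E[\operatorname{dist}(M_t,U(\mathcal B))\mid\mathcal F_t^-]$ over the admissible families in the finite collection of Lemma 9. Draw $\Theta'$ afresh from the conditional law of $\Theta$ given $\mathcal F_{t_i}^-$. Minimality and then Pinsker's inequality give
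$$\mathbb E\operatorname{dist}(M_{t_i},U(\mathcal B_{t_i}))\le\mathbb E\operatorname{dist}(M_{t_i},U(\mathcal B^i(\Theta')))\le\mathbb E\operatorname{dist}(M_{t_i},U(\mathcal B^i(\Theta)))+\sqrt{I_i}.$$
The right side is at most
$$\mathbb E\operatorname{dist}(M_{t_i},\operatorname{conv}B_{t_i})+\Pr(B_{t_i}\notin\mathcal B^i(\Theta))+\sqrt{I_i}.$$
Average over $i$, transversals and windows. The three terms contribute at most $5\varepsilon$ by (4), $2\varepsilon$ by Lemmas 7 and 9, and $\varepsilon$ by Jensen's inequality. This proves (a).

If $B_t$ belongs to some admissible family, then by (S) it is within $\varepsilon$ of a statically shattered cell, which we call $B_t^*$. Otherwise set $B_t^*=\{u_\circ\}$. The latter case has average probability at most $2\varepsilon$. By (3) and (4), the two terms in (b) average to at most $5\varepsilon$ and $8\varepsilon$. ∎

## 4 Characterizing Sublinear Regret

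Minimax loss concerns the hardest instance of a class. Lemma 3 also determines when a policy can match the fluid benchmark on *every* instance.

**Theorem 2.** *The minimax regret of $\mathcal H$ is $o(T)$ for every $\rho\in(0,1)$ if and only if both of the following hold.*

*(C1) No sequentially shattered profiles $u,v$ satisfy $c(u)>0>c(v)$.*

*(C2) The function $\ell$ is constant on every statically shattered cell.*

For example, the mean cost may be linear with bounded parameters and features, while the idiosyncrasy loss is an arbitrary nondecreasing function of a score. Then (C1) follows from the Perceptron mistake bound and (C2) from monotonicity.

*Proof.* **Sufficiency.** Let $(B_0,B_1)$ be shattered. By (S) and (C1), either $c\ge0$ or $c\le0$ throughout $\operatorname{conv}(B_0\cup B_1)$. So $\ell$ is affine there, and by (C2) it is constant on the convex hull of each statically shattered cell. Fix a prior and assume, as before, that $W$ divides $T$. Lemma 3(b) gives
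$$\overline{\mathbb E}\,|\ell(L_t)-\ell(M_t)|\le13\varepsilon.\tag{5}$$

The set $U(\mathcal B_t)$ cannot contain both a point with $c>2\varepsilon$ and a point with $c<-2\varepsilon$. We can thus choose $Y_t$ on arrival so that $u^{Y_t}-\ell(u)\le2\varepsilon$ on $U(\mathcal B_t)$. This function of $u$ is $2$-Lipschitz, so Lemma 3(a) gives $\overline{\mathbb E}[M_t^{Y_t}-\ell(M_t)]\le18\varepsilon$.

Since $\mathbb EL_t^{Y_t}=\mathbb EM_t^{Y_t}$, the nonnegative variable $L_t^{Y_t}-\ell(L_t)$ has average expectation at most $31\varepsilon$. By (1) and (5),
$$\mathbb E\mathcal L(T)\le\sum_t\mathbb E[(1-R_t)\ell(M_t)]+44\varepsilon T.$$

In the non-audit periods of each block, review the jobs of the previous block in decreasing order of $\ell(M_t)$. The number of available successes is $N\sim\mathrm{Bin}(w,(1-\varepsilon)\rho)$. Let $a_t$ be the optimal fluid decision for period $t$, evaluated at $x_t$. Summing over the previous block,
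$$\sum_ta_t\ell(M_t)\le\sum_tR_t\ell(M_t)+\Big(\sum_ta_t-N\Big)^+.$$
Given the instance, the $a_t$ and $N$ are independent and $\mathbb Ea_t\le\rho$. The last term thus has expectation at most $\varepsilon w+\sqrt w\le2\varepsilon w$. The final block costs at most $W$. Using (5) once more,
$$\mathbb E[\mathcal L(T)-\mathcal L^\star(T)]\le59\varepsilon T+W.$$
Apply Lemma 2, and let $T\to\infty$ and then $\varepsilon\to0$.

**Necessity.** Suppose $u,v$ violate (C1), and let $g=\min(c(u),-c(v))$. Use the instances of Lemma 1(a), with $\nu$ uniform on $\{u,v\}$ and $p=1$. As $\delta\to0$, the loss per job is at least
$$\min_y\mathbb EM^y-\rho=\mathbb E\ell(M)+g/2-\rho,$$
while the expected benchmark per job is at most $\mathbb E\ell(M)$. The regret is linear whenever $\rho<g/2$.

Suppose instead that $u,v$ lie in a statically shattered cell and $g=\ell(u)-\ell(v)>0$. Put $\bar\ell=(\ell(u)+\ell(v))/2$ and $s=\min(\rho,1-\rho)$. Use the instances of Lemma 1(b) with $\mu$ uniform on $\{u,v\}$, and let $n\to\infty$ and $\delta\to0$. By concavity of $\ell$, the loss per job is at least $(1-\rho)\bar\ell$.

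In this limit each profile occupies half of the contexts. The benchmark can review them at rates $\rho+s$ and $\rho-s$, and so loses at most $(1-\rho)\bar\ell-sg/2$ per job. The regret is linear for every $\rho$. ∎

## 5 Critical Review Ratios: Zero, One Half and One

We now consider noiseless binary labels: $\mathcal H\subseteq\{-1,1\}^{\mathcal X}$ and $C_t=h(x_t)$. The only profiles are $(1,0)$ and $(0,1)$. The fluid benchmark is zero, so $V(T,\rho)$ is also the minimax regret. Let $d$ and $\mathrm{Ldim}$ be the VC and Littlestone dimensions of $\mathcal H$, and let $T\ge2$.

**Theorem 3.**

*(a) If $\mathrm{Ldim}<\infty$, then $V(T,\rho)\le\mathrm{Ldim}/\rho$.*

*(b) If $d<\infty$ and $\mathrm{Ldim}=\infty$, then*
$$0\le V(T,\rho)-(\tfrac12-\rho)^+T\lesssim\sqrt{dT\ln T},$$
*and $V(T,\frac12+\kappa)\lesssim d\ln^2T/\kappa$ for $0<\kappa<1/2$.*

*(c) If $d=\infty$, then $V(T,\rho)=(1-\rho)T/2$.*

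In case (b), Corollary 1(c) shows that FCFS policies have linear regret at every $\rho<1$. Scheduling with hindsight therefore halves the capacity needed. The next theorem shows that the rates for $\rho\ge1/2$ are tight up to logarithms.

**Theorem 4.** *For every $d\ge1$, some class of VC dimension at most $d+1$ satisfies*
$$V(T,\tfrac12+\kappa)\ge\tfrac1{128}\min\{\sqrt{dT},\,d/\kappa\}\qquad\text{for all }T\ge d\text{ and }\kappa\in[0,\tfrac18].$$

### 5.1 Random classification with hindsight review (Theorem 3)

Our algorithm classifies by coin flips and reviews the jobs that it later believes to be misclassified. These jobs form a uniformly random sample, so the same reviews both correct and train the AI.

> **Algorithm 1.** Parameters: $n_0\ge1$ and $\kappa=(\rho-\frac12)^+$.
>
> 1. Cut time into blocks, working backward from $T$. A block that ends in period $T-s$ has length $\lceil n_0+\kappa s/2\rceil$. Truncate the earliest block.
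> 2. Classify every job by an independent fair coin.
> 3. Process completed blocks in order. Let $\mathcal V$ be the set of labelings of the block by $\mathcal H$. For each job $t$ of the block, in order:
>    - Let $\hat C_t$ be the majority label in $\mathcal V$.
>    - If $Y_t$ is correct for $\hat C_t$, skip the job.
>    - Otherwise flag it, schedule it until its review succeeds, and delete the inconsistent labelings from $\mathcal V$.

Define the flags $A_t$ by letting step 3 run to completion, beyond period $T$ if needed. The label $\hat C_t$ depends only on the instance, the contexts and earlier coins. Hence the $A_t$ are i.i.d. fair bits, independent of $(S_t)$.

**Lemma 10.** *In expectation, a block contains at most $d\log_2(T+1)$ misclassified unflagged jobs.*

*Proof.* Let $E_t=\mathbf 1\{\hat C_t\ne C_t\}$. An unflagged job is misclassified exactly when $E_t=1$. The flag $A_t$ is independent of $E_t$, so $\mathbb E[(1-A_t)E_t]=\mathbb E[A_tE_t]$. Each job with $A_tE_t=1$ at least halves $\mathcal V$. This set is never empty, and initially has size at most $(T+1)^d$ by the Sauer–Shelah lemma. ∎

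**Lemma 11.** *The expected number of flagged jobs left unreviewed is at most $n_0+1+(\frac12-\rho)^+T+2\sqrt T$. If $\kappa>0$, it is also at most $n_0+1+1/\kappa$.*

*Proof.* Let $T-r$ be the last period in which no flagged job of a completed block waits. Period $1$ has this property. The block containing period $T-r$ has length at most $n_0+1+\kappa r/2$. The leftover is thus at most
$$n_0+1+\max_{0\le r\le T}\sum_{t>T-r}X_t,\qquad X_t=A_t-S_t+\kappa/2.$$
The $X_t$ are i.i.d., lie in an interval of length $2$, and have mean at most $(\frac12-\rho)^+$. Doob's inequality gives the first bound.

If $\kappa>0$, the mean is $-\kappa/2$, and Hoeffding's lemma gives $\mathbb Ee^{\kappa X_t}\le1$. By the maximal inequality for nonnegative supermartingales, the maximum exceeds $a$ with probability at most $e^{-\kappa a}$. Integrating gives the second bound. ∎

*Proof of Theorem 3.* (a) Always schedule the newest job, and run Littlestone's algorithm on the reviewed jobs. It errs on at most $\mathrm{Ldim}$ of them [Lit88]. Each error is reviewed with probability $\rho$, so the expected number of errors is at most $\mathrm{Ldim}/\rho$.

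(b) The two profiles are sequentially shattered. Lemma 1(a) with uniform $\nu$ and $p=1$ gives the lower bound.

Algorithm 1 has at most $1+T/n_0$ blocks. Lemmas 10 and 11 with $n_0=\sqrt{dT\ln T}$ give the first upper bound, which is trivial when $d\ln T>T$. If $\kappa>0$, take $n_0=1$. The quantity $n_0+\kappa s/2$ grows by a factor of at least $1+\kappa/2$ from each block to the preceding one. There are thus $O(\ln T/\kappa)$ blocks, and the same lemmas give the second bound.

(c) The cell containing both profiles is statically shattered, so Lemma 1(b) applies with $u=(\frac12,\frac12)$. Flipping coins and always scheduling the newest job attains this bound. ∎

### 5.2 The backlog near the critical ratio (Theorem 4)

*Proof of Theorem 4.* For an integer $r\ge1$, consider $r$ rounds of $n=dr$ jobs. Split each round into $d$ fixed groups of $r$ jobs. Draw independent uniform signs $\sigma_t$ for the jobs and $s_{ij}$ for the groups. Job $t$ in group $j$ of round $i$ has cost $\sigma_ts_{ij}$. Its context lists $r$, $t$, the signs $\sigma_{<t}$, and the group signs of all earlier rounds.

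Each choice of $(r,\sigma,s)$ defines a hypothesis that gives these costs to its own contexts and $-1$ to all others, including one dummy context. Let $\mathcal H$ consist of all these hypotheses.

Consider a finite set shattered in the VC sense. It can be labeled all $+1$, so it lies among the contexts of a single hypothesis. Any hypothesis that labels its latest context $+1$ agrees with all signs listed in that context. Only the $d$ group signs of that round remain free, so the other contexts receive at most $2^d$ labelings. The VC dimension is thus at most $d+1$.

Take $r=\lfloor\min\{\sqrt{T/d},1/(8\kappa)\}\rfloor\ge1$. Present dummy jobs, followed by the construction in the last $dr^2$ periods. Let $Q_i$ be the expected number of misclassified, unreviewed non-dummy jobs at the end of round $i$. Let $k_i$ be the expected number of groups of round $i$ that receive a successful review during round $i$.

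Each job is misclassified on arrival with probability $1/2$, because $\sigma_t$ is fresh. Flipping $s_{ij}$ flips all costs in its group. It leaves the run unchanged until the first successful review in that group, or the end of the round. So in expectation half of these first reviews correct nothing, and half of the jobs in untouched groups are misclassified. Therefore
$$Q_i\ge Q_{i-1}+\frac n2-\rho n+\frac{k_i}2,\qquad Q_i\ge\frac{(d-k_i)r}2.$$
If $k_i\le d/2$, then $Q_i\ge dr/4$. Otherwise $Q_i\ge Q_{i-1}+d/8$, since $\kappa n\le d/8$. By induction, $Q_i\ge id/8$ for all $i\le r$. In particular,
$$Q_r\ge dr/8\ge\tfrac1{128}\min\{\sqrt{dT},d/\kappa\}.\qquad∎$$

## 6 Conclusion

We determined how the minimax loss of the AI-human pipeline depends on human capacity for every model class, and which classes admit sublinear regret. Both answers separate what the AI must know on arrival from what it may learn later. Three questions remain open.

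- The policies behind Theorems 1 and 2 come from a minimax argument, and we give no useful bound on $W$. When are there efficient policies with polynomial convergence rates?
- We assume constant capacity and equal service rates. What replaces the threshold $1/2$ when review times depend on the job?
- Like the main objective of [LW25], ours counts errors at the end of the horizon. How much of the benefit of hindsight survives holding costs?

## A Supplementary Materials for Section 3

### A.1 Reduction to priors (Lemma 2)

A policy can replace each observed cost $C$ by $\operatorname{sign}(C)$ with probability $|C|$, and by $0$ otherwise. This preserves profiles. Both (1) and the benchmark are expressed in profiles, so it suffices to treat instances with costs in $\{-1,0,1\}$.

Represent a policy by its *realization plan*. This assigns to each finite history of observations and actions the product of the probabilities of the policy's own actions in it. Plans are characterized by two conditions: the empty history has weight $1$, and after each history and observation, the weights of the finitely many available actions sum to the weight of that history.

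Plans therefore form a closed convex subset of a product of copies of $[0,1]$, which is compact by Tychonoff's theorem. Under a prior only finitely many histories can occur. Hence $f=\mathbb E[\mathcal L(T)-b]$ is continuous and affine in the plan. It is also affine in the prior.

The minimax theorem [Fan53] states that $\min_x\sup_yf=\sup_y\min_xf$ whenever $x$ ranges over a compact convex set, $y$ ranges over a convex set, and $f$ is affine in each variable and continuous in $x$. The lemma follows. ∎

### A.2 Decisions for a single job (Lemma 4)

Minimizing $\mathbb E[(1-A)M^Y]$ subject to $\mathbb EA\le\rho$ is a feasible linear program. Its variables are $\alpha_y=\Pr(Y=y)$ and $\Pr(Y=y,A=1\mid M=u)\in[0,\alpha_y]$. With multiplier $p\ge0$ on the constraint, the Lagrangian has minimum
$$\min_y\mathbb E\min(M^y,p)-p\rho.$$
By duality, the optimal value equals this expression for some $p$. We may take $p\le1$, since the expression decreases beyond $1$.

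Moving each value of $M$ to a nearest point of $U(\mathcal B)$ changes the expression by at most $\mathbb E\operatorname{dist}(M,U(\mathcal B))$. By Fact 1, applied to the vectors $(\min(u^+,p),\min(u^-,p))$, we can then pass to a law on two points of $U(\mathcal B)$ without decreasing it. Moving these to a pair in $\mathcal S$ changes it by at most $\varepsilon$. The result is at most $\Psi(\rho)$. ∎

### A.3 Computing the curves (Examples 1 and 2)

**Example 1.** By monotonicity, two distinct profiles cannot appear in both orders at two contexts. So statically shattered cells are singletons. Any two allowed profiles are sequentially shattered by a binary search tree.

The function $z\mapsto\min(z,p)+\min(1-z,p)$ is concave and symmetric about $1/2$. Hence
$$\min_y\mathbb E\min(M^y,p)\le\tfrac12\big(\min(\eta,p)+\min(1-\eta,p)\big),$$
with equality when $M$ is uniform on $(\eta,1-\eta)$ and $(1-\eta,\eta)$. After subtracting $p\rho$, the maximum is attained at $p=\eta$ or $p=1-\eta$. This gives the stated formula.

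**Example 2.** Let $a=(1,0)$, $b=(0,\frac17)$ and $e=(0,\frac14)$. Let $\mathcal H_1$ contain the maps on $[0,1]$ that equal $e$ below some threshold and take arbitrary values in $\{a,b\}$ elsewhere. Let $\mathcal H_2$ contain the members of $\mathcal H_1$ that take at most two values.

In both classes, the statically shattered cells are $\{e\}$ and the nonempty subsets of $\{a,b\}$. In both, any two of $a,b,e$ are sequentially shattered. The pair $(\{e\},\{a,b\})$ is shattered by $\mathcal H_1$, using binary search, but not by $\mathcal H_2$. Take $\rho=1/9$.

For $\mathcal H_2$ there are three cases.

- Laws on the segment $[a,b]$ give $\psi\le(1-\rho)\ell(\mathbb EM)\le\frac89\cdot\frac18=\frac19$, by Jensen's inequality.
- Laws on $\{e,b\}$ give $\psi=0$.
- Laws on $\{e,a\}$ give $\psi\le\max_p\{\frac p{4p+1}-\frac p9\}=\frac19$.

Thus $\Psi(1/9)\le1/9$ for $\mathcal H_2$.

For $\mathcal H_1$, put mass $7/19$ on $(a+b)/2$ and mass $12/19$ on $e$, and take $p=1/2$. Both classifications give $\mathbb E\min(M^y,p)=7/38$. Thus $\Psi(1/9)\ge\frac7{38}-\frac1{18}=\frac{22}{171}>\frac19$.
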